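\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\crt}{\mathcal{C}}
\newcommand{\Xhat}{\hat X}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Error Guarantees for\\ Hyperparameter Selection in Fitted Q-Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theory of hyperparameter selection for fitted Q-evaluation (FQE).
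\citet{miyaguchi} proved a master error bound for FQE that requires only the existence of density ratios, and deduced guarantees for four selection methods.
We give a shorter, self-contained proof of the bound and of all four guarantees.
The link function in the bound is written down as a series of truncated linear functions, so no optimization problem has to be analyzed.
The four guarantees then follow from one selection argument and one concentration inequality.
The argument also lowers the approximation factor of regret minimization from $3$ to $2$, which is sharp, and gives kernel loss minimization a sampling error of order $n^{-1/2}$ in place of $n^{-1/4}$.
\end{abstract}

\section{Introduction}

Offline policy evaluation (OPE) asks for the value of a policy when only logged transitions are available.
Fitted Q-evaluation (FQE) \citep{le} answers by iterating an approximation of the Bellman operator.
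Each setting of its hyperparameters produces a different operator, and one of them has to be chosen from the data.

\citet{miyaguchi} showed how to make this choice with a guarantee.
The central result of that paper, the \emph{master error bound}, controls the OPE error by a concave function of the Bellman residuals, measured in a dual norm.
It holds even if the density ratios between the target and the data distributions are merely integrable.
It leads to guarantees for regret minimization (RM), kernel loss minimization (KLM), and their infinite-horizon versions, RM-FP and KLM-FP.

The original derivation, however, has many parts.
The concave function is obtained from two nested optimization problems, once for each type of horizon.
The kernel methods rely on Mercer's theorem and on a concentration bound for V-statistics.
Each of the four methods has its own optimality proof.

In this paper, we prove the same results from two observations.
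First, a density ratio is the sum of a geometrically convergent series of test functions.
Each term contributes an error of the form $\min\{a,by\}$, and the sum of these contributions is already the required concave function.
Second, all four methods are built from plain sample means: of differences of squared losses for RM, and of vectors in a Hilbert space for KLM.
Table~\ref{tab:comparison} shows what these observations replace.
Beyond elementary facts on integration and Hilbert spaces, the only result we quote is McDiarmid's inequality, and the master bound does not need it.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:theory} states the master bound, and Section~\ref{sec:algorithms} states the guarantees of the four methods.
Section~\ref{sec:example} shows that the factor $2$ is sharp.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.
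Complete proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[t]
\centering
\caption{Comparison of the proofs. Both start from the standard telescoping identity.}
\label{tab:comparison}
\small
\begin{tabular}{llll}
\toprule
Step & \citet{miyaguchi} & This paper & By-product\\
\midrule
Link function & Two nested infima & One explicit series & ---\\
RM & Three-term error decomposition & Means of loss differences & Factor $3\to2$\\
KLM & Mercer's theorem, V-statistics & Means of vectors & $n^{-1/4}\to n^{-1/2}$\\
Infinite horizon & Bound and guarantees reproved & Same proof, one stage & ---\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
\label{sec:prelim}

The setting and the methods are those of \citet{miyaguchi}.
We write $u=(s,a)$ for a point of the compact state-action space, on which the data distribution $\mu$ has full support.
All functions are measurable.
We write $\norm{\cdot}_p$ for the $L^p(\mu)$-norm and $\ip{f}{g}=\int fg\,d\mu$.

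\subsection{Offline Policy Evaluation (OPE)}

A policy $\pi$ acting in a Markov decision process generates pairs $u_1,u_2,\dots$ and rewards $r_1,r_2,\dots\in[0,1]$.
The horizon is $1\le H\le\infty$ and the discount factor is $\gamma\in[0,1]$, with $\gamma<1$ if $H=\infty$.
Put $C=\sum_{h=1}^H\gamma^{h-1}\ge1$.
The OPE error of a function $Q$ is
\[
\Delta J(Q)=\EE^\pi\Big[Q(u_1)-\sum_{h=1}^H\gamma^{h-1}r_h\Big].
\]
The data are $n$ independent copies of a transition $(u,r,u')$.
Here $u\sim\mu$, the reward and the next state come from the environment, and the action in $u'$ is drawn from $\pi$.
The sample mean is denoted by $\EE_n$.

\begin{assumption}[Sufficient exploration]
\label{asm:exploration}
At every time step $h$ within the horizon, the law of $u_h$ has a density $w_h$ with respect to $\mu$.
\end{assumption}

This assumption is in force throughout.
For $H=\infty$, we also put $w=C^{-1}\sum_{h\ge1}\gamma^{h-1}w_h$.

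\subsection{Fitted Q-Evaluation (FQE)}

The Bellman operator is $(B_\pi f)(u)=\EE[r+\gamma f(u')\mid u]$.
Let $\Omega$ be the set of all maps, linear or not, from $[0,C]$-valued functions to $[0,C]$-valued functions.
For $X\in\Omega$, put
\[
\Delta X=X-B_\pi,\qquad Q^X_0=0,\qquad Q^X_h=XQ^X_{h-1}.
\]
If $H<\infty$, the output of FQE is $Q^X=Q^X_H$.
If $H=\infty$, an iteration number $H^*$ is fixed.
The output $Q^X$ is then $Q^X_h$ if $Q^X_h=Q^X_{h-1}$ for some $h\le H^*$, and $\frac1{H^*}\sum_{h=1}^{H^*}Q^X_h$ otherwise.

\subsection{Hyperparameter Selection}

We are given a set $\Xcal\subset\Omega$ of $K<\infty$ candidates, fixed independently of the data.
A method selects some $\Xhat\in\Xcal$.
Its suboptimality with respect to a criterion $\crt:\Omega\to\mathbb R$ is
\[
\max\Big\{0,\ \abs{\Delta J(Q^{\Xhat})}-\min_{X\in\Xcal}\crt(X)\Big\}.
\]
The method is \emph{$\crt$-optimal} if this quantity tends to zero in probability as $n\to\infty$.

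\section{Theoretical Results}
\label{sec:theory}

We first introduce a notation that covers both types of horizon, and then state the master bound.

\subsection{Stages and Residuals}

We attach $m$ \emph{stages} to each $X\in\Omega$.
Stage $j$ has a weight $\lambda_j$, a probability density $v_j$, an input $f^X_j$ and an output $g^X_j$.
They are defined as follows, along with a constant $\eta$:
\[
\begin{array}{c|cccccc}
 & m & \lambda_j & v_j & f^X_j & g^X_j & \eta\\ \hline
H<\infty & H & \gamma^{j-1}/C & w_j & Q^X_{H-j} & Q^X_{H-j+1} & 0\\
H=\infty & 1 & 1 & w & Q^X & Q^X & C/H^*
\end{array}
\]
The weights sum to one.
The \emph{residual} of stage $j$ is $e^X_j=g^X_j-B_\pi f^X_j$.
Both of its terms take values in $[0,2C]$, so $\abs{e^X_j}\le2C$.

\begin{definition}[Dual norm and precriterion]
Let $\Fcal$ be a Banach subspace of $L^1(\mu)$, and set $\norm{\psi}_\Fcal=\infty$ for $\psi\notin\Fcal$.\footnote{As usual the inclusion is continuous, so bounded functions have finite dual norm. Without continuity, Proposition~\ref{prop:master} and its proof remain valid with $\varphi(\infty)=\sup\varphi$ and $0\cdot\infty=0$.}
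Define
\[
\norm{g}_{\Fcal^*}=\sup_{\norm{\psi}_\Fcal\le1}\ip{\psi}{g},\qquad
\norm{\Delta X}_{\Fcal^*}=\sup_{0\le f\le C}\norm{\Delta Xf}_{\Fcal^*},\qquad
p(X)=\sum_{j=1}^m\lambda_j\norm{e^X_j}_{\Fcal^*}.
\]
We call $p(X)$ the \emph{precriterion} and $D=\max_j\norm{v_j}_\Fcal\le\infty$ the \emph{off-policy factor}.
\end{definition}

\subsection{Master Error Bound}

\begin{definition}[Link function]
A \emph{link function} is a continuous, concave, nondecreasing map $\varphi:[0,\infty)\to[0,\infty)$ that vanishes at $0$.
\end{definition}

\begin{proposition}[Master error bound]
\label{prop:master}
If $\Fcal$ is dense in $L^1(\mu)$, then some link function $\varphi$ satisfies
\begin{equation}
\label{eq:master}
\abs{\Delta J(Q^X)}\le\varphi(p(X))\quad\text{for all }X\in\Omega,
\qquad\quad
\varphi(y)\le CDy\quad\text{for all }y\ge0.
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_master}.
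\end{proof}

For $H<\infty$, the substitution $h=H-j+1$ gives
\[
p(X)=\frac1C\sum_{h=1}^H\gamma^{H-h}\norm{\Delta XQ^X_{h-1}}_{\Fcal^*},
\qquad D=\max_{1\le h\le H}\norm{w_h}_\Fcal,
\]
so this is exactly the master error bound of \citet{miyaguchi}.
When $D=\infty$, the second inequality in \eqref{eq:master} imposes nothing, but the first still forces the error to vanish with $p(X)$.

Our link function is
\begin{equation}
\label{eq:link}
\varphi(y)=C\sum_{k=1}^\infty\min\{6C\,2^{-k},\ b_ky\},
\end{equation}
where $b_k$ is the largest $\Fcal$-norm among the $k$-th terms of series for $v_1,\dots,v_m$.
Whatever the finite numbers $b_k\ge0$ are, this is a uniformly convergent sum of link functions, and hence a link function.

The next proposition compares the precriterion with the error of the operator.

\begin{proposition}[Size of the precriterion]
\label{prop:size}
If $\norm{\cdot}_1\le\norm{\cdot}_\Fcal$, then $p(X)\le\norm{\Delta X}_{\Fcal^*}+\eta$ for all $X\in\Omega$.
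\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_size}.
\end{proof}

\section{Algorithms}
\label{sec:algorithms}

Each of the four methods computes a loss $\ell_j(X)$ for every stage from the targets $z^X_j=r+\gamma f^X_j(u')$.
It returns a minimizer $\Xhat\in\Xcal$ of
\begin{equation}
\label{eq:total}
\Lcal(X)=\sum_{j=1}^m\lambda_j\sqrt{\max\{0,\ell_j(X)\}}.
\end{equation}
For $H<\infty$ the losses below are nonnegative, and \eqref{eq:total} is the original objective.
For $H=\infty$ the original methods minimize $\ell_1$, and therefore also minimize \eqref{eq:total}.
Our results hold for every minimizer.

We assume $K\ge2$.
(With one candidate nothing is selected, and Propositions~\ref{prop:master} and~\ref{prop:size} give the bounds below with $\theta=0$.)
Fix $\delta\in(0,1)$ and put
\[
\theta=\Big(\frac{\ln(mK/\delta)}{n}\Big)^{1/4}.
\]

\subsection{Regret Minimization (RM and RM-FP)}

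Take $\Fcal=L^2(\mu)$, which is dense in $L^1(\mu)$ and has dual norm $\norm{\cdot}_2$.
The loss is the regret against the candidate that best predicts the target:
\begin{equation}
\label{eq:rm}
\ell_j(X)=\max_{A\in\Xcal}\EE_n\Big[\big(g^X_j(u)-z^X_j\big)^2-\big((Af^X_j)(u)-z^X_j\big)^2\Big].
\end{equation}

\begin{proposition}[Optimality of RM and RM-FP]
\label{prop:rm}
Let $\varphi$ be any link function satisfying \eqref{eq:master} for $L^2(\mu)$.
With probability at least $1-\delta$,
\[
\abs{\Delta J(Q^{\Xhat})}\le2\min_{X\in\Xcal}\varphi(\norm{\Delta X}_2)+\varphi(\eta+8C\theta).
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_rm}.
\end{proof}

\subsection{Kernel Loss Minimization (KLM and KLM-FP)}

Now take $\Fcal=\Fcal_\kappa$, the reproducing kernel Hilbert space of a kernel $\kappa$.

\begin{assumption}
\label{asm:kernel}
The kernel $\kappa$ is continuous, symmetric and positive definite, with $\kappa(u,u)\le1$.
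The space $\Fcal_\kappa$ is dense in $L^1(\mu)$.
\end{assumption}

The space $\Fcal_\kappa$ is separable because $\kappa$ is continuous on a compact set.
It satisfies $\norm{\cdot}_1\le\norm{\cdot}_\infty\le\norm{\cdot}_{\Fcal_\kappa}$ by the reproducing property.
Let $u^{(i)}$ and $\rho^{(i)}$ be the values of $u$ and $g^X_j(u)-z^X_j$ at the $i$-th data point.
The loss is
\begin{equation}
\label{eq:klm}
\ell_j(X)=\frac1{n^2}\sum_{i,i'=1}^n\kappa(u^{(i)},u^{(i')})\,\rho^{(i)}\rho^{(i')}.
\end{equation}

\begin{proposition}[Optimality of KLM and KLM-FP]
\label{prop:klm}
Under Assumption~\ref{asm:kernel}, let $\varphi$ be any link function satisfying \eqref{eq:master} for $\Fcal_\kappa$.
With probability at least $1-\delta$,
\[
\abs{\Delta J(Q^{\Xhat})}\le\min_{X\in\Xcal}\varphi(\norm{\Delta X}_{\Fcal_\kappa^*})+\varphi(\eta+16C\theta^2).
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_klm}.
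\end{proof}

\subsection{Comparison with the Original Guarantees}

\citet{miyaguchi} uses the criteria $\crt_2(X)=3\varphi(\norm{\Delta X}_2)$ and $\crt_\kappa(X)=\varphi(\norm{\Delta X}_{\Fcal_\kappa^*})$, and takes $H^*\ge n^{1/4}$ when $H=\infty$.
The four optimality propositions there assert that each method is optimal for its criterion, with suboptimality $\mathcal O(C^2D\theta)$ with probability $1-\delta$.
We check that all of this is recovered.

\paragraph{Optimality.}
For each fixed $\delta$, both $\theta$ and $\eta$ tend to zero.
The last terms in Propositions~\ref{prop:rm} and~\ref{prop:klm} therefore tend to zero.
This gives $\crt_2$- and $\crt_\kappa$-optimality, even when $D=\infty$.

\paragraph{Rates.}
Since $\ln(mK/\delta)\ge\ln2$, we have $\eta\le2C\theta$.
By \eqref{eq:master}, the suboptimality is at most $10C^2D\theta$ for RM and RM-FP.
For KLM and KLM-FP it is at most $18C^2D\theta$ if $\theta\le1$.
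The same bound is trivial if $\theta>1$, because $\abs{\Delta J(Q^{\Xhat})}\le C$ and $D\ge1$.

\paragraph{Choice of link function.}
The series \eqref{eq:link} need not be the smallest link function satisfying \eqref{eq:master}.
This costs nothing, since Propositions~\ref{prop:rm} and~\ref{prop:klm} hold for all of them.

\paragraph{Improvements.}
The factor $3$ in $\crt_2$ becomes $2$.
If $D<\infty$, KLM has rate $n^{-1/2}$, and so does KLM-FP when $H^*\ge n^{1/2}$.

\section{A Tight Example}
\label{sec:example}

The factor $2$ in Proposition~\ref{prop:rm} cannot be replaced with a smaller universal constant.
Take one state-action pair, zero rewards, $\gamma=1$ and $3\le H<\infty$.
Functions are then numbers in $[0,H]$, $B_\pi$ is the identity, and $\varphi(y)=Hy$ satisfies \eqref{eq:master}.
Put $b=(2H-3)/4$ and let $\Xcal=\{X,Y\}$, where
\[
Xx=\min\{x+\tfrac12,H\},\qquad
Yx=\begin{cases}b&\text{if }x=0,\\ x&\text{if $2x$ is a positive integer},\\ Xx&\text{otherwise.}\end{cases}
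\]
Then $\norm{\Delta X}_2=\frac12<b=\norm{\Delta Y}_2$.
The operator $Y$ is exact at the $H-1$ nonzero inputs of $X$, so $H\Lcal(X)=(H-1)/2$.
The two operators agree at the nonzero inputs of $Y$, so $H\Lcal(Y)=\sqrt{b^2-1/4}<(H-1)/2$.
Thus RM selects $Y$ for every $n$, and its error is
\[
b+\frac{H-1}2=\Big(2-\frac5{2H}\Big)\varphi(\tfrac12).
\]

\section{Related Work}
\label{sec:related}

The closest work is \citet{miyaguchi}, to which the master bound, the four methods and the form of their guarantees are due.
We know of no other proof of those results.
We keep three things from it: telescoping, the approximation of density ratios by elements of $\Fcal$, and the averaging computation behind Proposition~\ref{prop:size}.
The telescoping identity is standard in OPE; see, for example, \citet{uehara}.
Our contribution is the construction \eqref{eq:link}, the single treatment of the four methods, and the sharp factor.

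The tools are classical.
In the language of real interpolation, the original link function is essentially a $K$-functional.
Expanding an element in a series and bounding each term by the smaller of two norms is the device behind the $J$-method and the fundamental lemma of that theory \citep{bergh,cwikel}, although we use none of its theorems.
Subtracting a second squared loss to cancel the noise in the target goes back to \citet{antos}.
The kernel loss is due to \citet{feng19}.
\citet{feng21} already obtained $n^{-1/2}$ concentration for it from a Hilbert-space inequality, so our faster KLM rate applies their idea to selection.
Lemma~\ref{lem:mean} is the usual argument for kernel mean embeddings; see \citet{tolstikhin}.

Later studies analyze other selection rules.
\citet{zitovsky} estimate Bellman errors with an auxiliary regression.
\citet{liu} build the regression class from candidate models, much as RM-FP does from operators, and assume in their analysis that one candidate is correct.
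\citet{vanderlaan} prove oracle inequalities for tournaments among Q-functions, using either a coercivity condition or estimated occupancy ratios.

\section{Conclusion}
\label{sec:conclusion}

We have proved the master error bound for FQE with a telescoping sum and a geometric series.
The guarantees of RM, KLM and their fixed-point versions all follow from it by the same selection argument.
As in the original analysis, the transitions are independent and the candidates are fixed before validation.
We have not tried to improve the rate $n^{-1/4}$ of RM, for which a variance-sensitive inequality would be the natural tool.

\appendix

\section{Proofs}
\label{sec:proofs}

We drop the superscript $X$ when the candidate is clear.

\subsection{Proofs for the Error Bounds}

\subsubsection{Proof of Proposition~\ref{prop:master}}
\label{sec:proof_master}

\begin{proof}
Put $q_h=Q^X_{H-h+1}$ if $H<\infty$, and $q_h=Q^X$ if $H=\infty$.
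Since $q_{H+1}=0$ in the first case and $\gamma<1$ in the second, every trajectory satisfies
\[
Q^X(u_1)-\sum_{h=1}^H\gamma^{h-1}r_h=\sum_{h=1}^H\gamma^{h-1}\big\{q_h(u_h)-r_h-\gamma q_{h+1}(u_{h+1})\big\}.
\]
Conditioning on $u_h$ shows that the term in braces has mean $\ip{w_h}{q_h-B_\pi q_{h+1}}$.
Hence
\[
\Delta J(Q^X)=C\sum_{j=1}^m\lambda_j\ip{v_j}{e_j}.
\]

By density, choose $\psi_{jk}\in\Fcal$ with $\norm{v_j-\psi_{jk}}_1\le2^{-k}$ for $k\ge0$.
Take $\psi_{j0}=0$, which is allowed because $\norm{v_j}_1=1$.
If $v_j\in\Fcal$, take $\psi_{jk}=v_j$ for all $k\ge1$.
The increments $d_{jk}=\psi_{jk}-\psi_{j,k-1}$ satisfy $\norm{d_{jk}}_1\le3\cdot2^{-k}$ and $\sum_{k\ge1}d_{jk}=v_j$ in $L^1(\mu)$.
Define $\varphi$ by \eqref{eq:link} with $b_k=\max_j\norm{d_{jk}}_\Fcal$; it does not depend on $X$.

Now $\abs{\ip{d_{jk}}{e_j}}$ is at most $6C\,2^{-k}$ because $\abs{e_j}\le2C$.
It is also at most $b_k\norm{e_j}_{\Fcal^*}$ by the definition of the dual norm.
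Averaging each bound over $j$ gives
\[
\abs{\Delta J(Q^X)}
\le C\sum_{k\ge1}\sum_{j=1}^m\lambda_j\abs{\ip{d_{jk}}{e_j}}
\le C\sum_{k\ge1}\min\{6C\,2^{-k},\ b_k\,p(X)\}
=\varphi(p(X)).
\]
As a uniformly convergent sum of link functions, $\varphi$ is a link function.
If $D<\infty$, then $b_1=D$ and $b_k=0$ for $k\ge2$, so $\varphi(y)\le CDy$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:size}}
\label{sec:proof_size}

\begin{proof}
If $H<\infty$, or if $Q^X$ is a fixed point of $X$, then $e_j=\Delta Xf_j$ and the claim is immediate.
Otherwise $Q^X$ is the average of the iterates.
As $B_\pi$ is affine,
\[
e_1=\frac1{H^*}\sum_{h=1}^{H^*}(Q^X_h-B_\pi Q^X_h)
=\frac1{H^*}\sum_{h=1}^{H^*}\Delta XQ^X_h+\frac{Q^X_1-Q^X_{H^*+1}}{H^*}.
\]
The hypothesis gives $\norm{\cdot}_{\Fcal^*}\le\norm{\cdot}_\infty$, so the last term has dual norm at most $C/H^*$.
\end{proof}

\subsection{Proofs for the Algorithms}

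Let $\Fcal$ be $L^2(\mu)$ or $\Fcal_\kappa$.
Let $X_\circ$ attain $\alpha=\min_{X\in\Xcal}\norm{\Delta X}_{\Fcal^*}$.
Two lemmas serve all four methods.

\begin{lemma}[Selection]
\label{lem:select}
Let $\beta,\epsilon\ge0$, and suppose that for all $X\in\Xcal$ and all $j$,
\[
\norm{e^X_j}_{\Fcal^*}-\beta-\epsilon\ \le\ \sqrt{\max\{0,\ell_j(X)\}}\ \le\ \norm{e^X_j}_{\Fcal^*}+\epsilon.
\]
Then $\abs{\Delta J(Q^{\Xhat})}\le\varphi(\alpha)+\varphi(\beta)+\varphi(\eta+2\epsilon)$ for every link function $\varphi$ satisfying \eqref{eq:master}.
\end{lemma}
\begin{proof}
Average over $j$, then use the minimality of $\Xhat$ and Proposition~\ref{prop:size}:
\[
p(\Xhat)-\beta-\epsilon\le\Lcal(\Xhat)\le\Lcal(X_\circ)\le p(X_\circ)+\epsilon\le\alpha+\eta+\epsilon.
\]
Now apply \eqref{eq:master}.
The function $\varphi$ is nondecreasing, and it is subadditive because it is concave with $\varphi(0)=0$.
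\end{proof}

\begin{lemma}[Sample means]
\label{lem:mean}
Consider at most $mK^2$ fixed functions $\xi$ of a transition, with values in a separable Hilbert space and $\norm{\xi}\le M$.
With probability at least $1-\delta$, all of them satisfy $\norm{\EE_n\xi-\EE\xi}\le4M\theta^2$.
\end{lemma}
\begin{proof}
We use the inequality of \citet{mcdiarmid}: if a function $\Phi$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\mathbb P(\Phi>\EE\Phi+t)\le\exp(-2t^2/(nc^2))$ for $t>0$.
For $\Phi=\norm{\EE_n\xi-\EE\xi}$ we may take $c=2M/n$, and independence gives $(\EE\Phi)^2\le\EE\Phi^2\le M^2/n$.
With $t=2M\theta^2$,
\[
\mathbb P\big(\Phi>Mn^{-1/2}+2M\theta^2\big)\le e^{-2n\theta^4}=\Big(\frac{\delta}{mK}\Big)^2\le\frac{\delta}{mK^2}.
\]
Since $n\theta^4\ge\ln2>1/4$, we have $n^{-1/2}\le2\theta^2$.
A union bound finishes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:rm}}
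\label{sec:proof_rm}

\begin{proof}
For each triple $(j,X,A)$, let $\xi$ be the expression in brackets in \eqref{eq:rm}.
It is a difference of two numbers in $[0,4C^2]$, so $\abs{\xi}\le4C^2$.
It is affine in $z_j$, because the terms $z_j^2$ cancel.
In computing its mean we may therefore replace $z_j$ with $\EE[z_j\mid u]=(B_\pi f_j)(u)$, which gives
\[
\EE\xi=\norm{e_j}_2^2-\norm{\Delta Af_j}_2^2.
\]
Put $\epsilon=4C\theta$.
By Lemma~\ref{lem:mean}, with probability at least $1-\delta$, every $\EE_n\xi$ is within $\epsilon^2$ of $\EE\xi$.
On that event,
\[
\norm{e_j}_2^2-\alpha^2-\epsilon^2\ \le\ \ell_j(X)\ \le\ \norm{e_j}_2^2+\epsilon^2.
\]
The lower bound comes from taking $A=X_\circ$, and the upper bound from $\norm{\Delta Af_j}_2^2\ge0$.
Since the square root is subadditive, Lemma~\ref{lem:select} applies with $\beta=\alpha$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:klm}}
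\label{sec:proof_klm}

\begin{proof}
For each pair $(j,X)$, let $\xi=(g_j(u)-z_j)\,\kappa(u,\cdot)\in\Fcal_\kappa$, so that $\norm{\xi}_{\Fcal_\kappa}\le2C$.
By the reproducing property, \eqref{eq:klm} equals $\norm{\EE_n\xi}_{\Fcal_\kappa}^2$.
By the same property, every $\psi\in\Fcal_\kappa$ satisfies
\[
\ip{\psi}{\EE\xi}_{\Fcal_\kappa}=\EE[\psi(u)(g_j(u)-z_j)]=\ip{\psi}{e_j},
\]
so $\norm{\EE\xi}_{\Fcal_\kappa}=\norm{e_j}_{\Fcal_\kappa^*}$.
By Lemma~\ref{lem:mean}, with probability at least $1-\delta$, all pairs satisfy
\[
\Big|\sqrt{\ell_j(X)}-\norm{e_j}_{\Fcal_\kappa^*}\Big|\le\norm{\EE_n\xi-\EE\xi}_{\Fcal_\kappa}\le8C\theta^2.
\]
Lemma~\ref{lem:select} applies with $\beta=0$ and $\epsilon=8C\theta^2$.
\end{proof}

\end{document}
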